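\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\f}{\mathscr{F}}
\newcommand{\tf}{\tilde{\mathscr{F}}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\ww}{\mathcal{W}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Mean Field Games with Common Noises and the Critical Wasserstein Exponent for Distribution Dependent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
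\maketitle

\begin{abstract}
In this paper, we study one-dimensional linear-convex mean field games with a common noise, controlled volatility, and weakly monotone costs whose gradients are Lipschitz for the Wasserstein distance $\ww_2$. Huang and Tang proved that there is a unique equilibrium if the state coefficients have a small $\ww_2$-Lipschitz constant in the conditional distribution. We show that, for $2\le r<\infty$ and initial states in $L^r$, a small $\ww_r$-Lipschitz constant suffices if and only if
\[
r<r_*=\frac{2\sqrt{1+\kappa}}{\sqrt{1+\kappa}-1},\qquad \kappa=\frac{\Lambda B_u^2}{2C_f}.
\]
Here $B_u$ bounds the coefficient of the control in the volatility, $\Lambda$ bounds the curvature of the cost in the state, and $C_f$ is the convexity parameter in the control. Necessity comes from a single model with degenerate noise and distribution independent costs. It has a continuum of equilibria for every positive strength of a fixed $\ww_{r_*}$-Lipschitz interaction in the drift. The same happens when the interaction is the median minus the mean.

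\medskip
\noindent{\bf Keywords } mean field games, common noises, FBSDEs, non-uniqueness, quantiles

\noindent{\bf MR Subject Classification } 91A16, 93E20, 60H10, 60G44
\end{abstract}

\section{Introduction}

The theory of mean field games (MFGs) goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. In the linear-convex framework of Carmona and Delarue \cite{CD}, equilibria are the solutions of a distribution dependent forward-backward stochastic differential equation (FBSDE). Ahuja \cite{Ah} and Ahuja, Ren and Yang \cite{ARY} solved this equation in the presence of a common noise, for weakly monotone costs and dynamics that do not involve the distribution. Huang and Tang \cite{HT} let the drift and both volatilities depend on the conditional distribution. They obtained existence and uniqueness when the Lipschitz constant $L_m$ of this dependence, measured in $\ww_2$, lies below a threshold. Later well-posedness results with controlled volatility, also based on $L^2$ monotonicity, can be found in \cite{JT,BHTY,BH}.

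Many natural statistics are not $\ww_2$-Lipschitz. Let $Q_m$ be the quantile function of $m$, let $r>2$ and $r'=r/(r-1)$. The $L^r$ deviation from the mean is $\ww_r$-Lipschitz. So is the rank-weighted mean $\int_0^1wQ_m$ when $w\in L^{r'}$, while the median is only $\ww_\infty$-Lipschitz. For games with rank or quantile interactions, see \cite{CL,Te,FFB}. Lipschitz continuity for $\ww_r$ becomes a weaker requirement as $r$ grows, and one may ask for which $r$ the theorem of \cite{HT} survives.

In this paper, we find the exact range. The state is one-dimensional, and the costs satisfy the assumptions of \cite{HT}. If $2<r<r_*$ and the initial state is in $L^r$, a small $\ww_r$-Lipschitz constant gives a unique equilibrium (Theorem~\ref{thm:pos}). Our main result is that no positive threshold exists for $r\ge r_*$ (Theorem~\ref{thm:neg}). For arbitrary positive $T,B_u,C_f,\Lambda$, we construct a cost $\e[C_f\int_0^Tu_t^2dt+g(X_T)]$ with $g$ convex, and volatility coefficients, such that the game with drift $\epsilon\beta(m_t)\one_{\{t\ge2T/3\}}$ has a continuum of equilibria for \emph{every} $\epsilon>0$. Here $\beta$ is a fixed $\ww_{r_*}$-Lipschitz rank-weighted mean minus the mean, or else the median minus the mean. For instance, $\ww_4$ can replace $\ww_2$ exactly when $\kappa<3$.

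The multiplicity of equilibria in \cite{BF,GM} is produced by the coupling in the costs. Our costs contain no coupling, and the cause is the control of the volatility: with additive uncontrolled noise, a weak median interaction does give uniqueness (Proposition~\ref{prop:inf}). In \cite{HT}, the size of $B_u$ relative to $C_f$ restricts only the second of the two methods of proof. Beyond $\ww_2$, it decides whether the result is true.

In the example, the common noise acts on the first third of the horizon, the individual noise vanishes on the last third, and $g$ is of class $C^{1,1}$. If the data may depend on $\epsilon$, then $g$ can be smooth and the additive individual volatility bounded away from zero (Proposition~\ref{prop:smooth}). We do not study thresholds that depend on an ellipticity constant or on higher derivatives of the costs.

The proof of sufficiency combines Burkholder's sharp martingale inequality \cite{Bu,BW} with Lenglart's domination argument \cite{Le}, which handles the conditioning on the common noise. The linearized equation is decoupled by its homogeneous solutions, as in Tang \cite{Ta}. Estimates in $L^r$ for some $r>2$, for scalar FBSDEs without mean field terms, were obtained in \cite[Section 8]{MWZZ}.

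The counterexample borrows the staircase pattern of Faraco \cite{Fa} and of Astala, Faraco and Sz\'ekelyhidi \cite{AFS}; see \cite{BSV} for its relation to Burkholder's inequality. Indeed, $r_*$ is Astala's exponent \cite{As} for planar quasiconformal maps of distortion $\sqrt{1+\kappa}$. Here the pattern has to be produced by a deterministic function of one variable, and it has to be visible in the \emph{law} of the optimal state. We write it into the successive scales of $g''$, and switch the control on and off as the noise passes through these scales.

Section~\ref{sec:form} describes the game, and Section~\ref{sec:smp} gives the assumptions and the FBSDE. Sections~\ref{sec:pos} and \ref{sec:neg} treat the cases $r<r_*$ and $r\ge r_*$. Three lemmas are proved in the Appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations}

Let $W$ and $\tilde W$ be one-dimensional Brownian motions and $\xi_0$ a square-integrable random variable, all independent, and put $\bw=(W,\tilde W)$. The augmented filtrations of $(\xi_0,\bw)$ and of $\tilde W$ are $\f$ and $\tf$. We write $\e_s=\e[\,\cdot\,|\f_s]$, and $\|\cdot\|_r$ for the $L^r$ norm. The square-integrable progressively measurable processes, scalar or vector valued, form the spaces $\lr^2_\f$ and $\lr^2_{\tf}$, with norm $\|\cdot\|$. An $\f_t$-measurable variable has the same conditional law given $\tf_t$ as given $\tf_T$.

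Let $\pr_r$ be the set of probability measures on $\br$ with a finite $r$-th moment. The mean of $m$ is $\bar m$, and $Q_m(\alpha)=\inf\{y:m((-\infty,y])\ge\alpha\}$. On the line, the Wasserstein distances are
\[
\ww_r(m,m')=\|Q_m-Q_{m'}\|_{L^r(0,1)},\qquad 1\le r\le\infty .
\]
The Lebesgue measure of $U\subset\br$ is $|U|$.

\subsection{Formulation of the Problem}

We collect the individual and the common volatility coefficients in the vectors $\Sigma_i=(\sigma_i,\tilde\sigma_i)$. Given an $\tf$-progressively measurable flow $m$ such that $(b_0,\Sigma_0)(t,m_t)$ is defined and belongs to $\lr^2_{\tf}$, a control $u\in\lr^2_\f$ has the state and the cost
\begin{align*}
dX^u_t&=\big(b_0(t,m_t)+b_1(t)X^u_t+b_2(t)u_t\big)dt+\big(\Sigma_0(t,m_t)+\Sigma_1(t)X^u_t+\Sigma_2(t)u_t\big)\cdot d\bw_t,\quad X_0^u=\xi_0,\\
J(u|m)&=\e\Big[\int_0^Tf(t,X^u_t,u_t,m_t)\,dt+g(X^u_T,m_T)\Big].
\end{align*}

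\begin{problem}\label{prob}
Find such a flow $m$ and a minimizer $\hat u$ of $J(\cdot|m)$ with $m_t=\lr(X_t^{\hat u}|\tf_t)$ for $t\in[0,T]$. The pair $(\hat u,m)$ is called an equilibrium.
\end{problem}

\section{Stochastic Maximum Principle}\label{sec:smp}

All coefficients are deterministic and measurable, and $L,B_u,C_f,\Lambda$ are positive constants.

\medskip
\textbf{(H1)} $|b_1|,|b_2|,|\Sigma_1|\le L$ and $|\Sigma_2|\le B_u\le L$.

\medskip
\textbf{(H2)} We have $f=f_0(t,x,u)+f_1(t,x,m)$. The functions $f_0-C_fu^2$, $f_1$ and $g$ are convex and differentiable in $(x,u)$. The gradients $(f_{0x},f_{0u})$, $f_{1x}$ and $g_x$ are $L$-Lipschitz in $(x,u)$ and in $m\in(\pr_2,\ww_2)$, and bounded by $L$ at $(x,u,m)=(0,0,\delta_0)$. Moreover, $|f(t,0,0,m)|+|g(0,m)|\le L(1+\ww_2(m,\delta_0)^2)$.

\medskip
\textbf{(H3)} (Weak monotonicity) For $F=g$ and $F=f_1(t,\cdot,\cdot)$, and all square-integrable $\xi,\xi'$,
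\[
\e\big[(F_x(\xi,\lr(\xi))-F_x(\xi',\lr(\xi')))(\xi-\xi')\big]\ge0 .
\]

\textbf{(H4)} (Curvature) The functions $f_x$ and $g_x$ are Lipschitz in $x$ with constants $L_f$ and $L_g$, and
\[
(L_g+TL_f)\exp\Big(\int_0^T(2b_1+|\Sigma_1|^2)^+dt\Big)\le\Lambda .
\]

\textbf{(H5)$_r$} The map $(b_0,\Sigma_0)$ is defined on $[0,T]\times\pr_r$, is bounded on $[0,T]\times\{\delta_0\}$, and satisfies
\[
|(b_0,\Sigma_0)(t,m)-(b_0,\Sigma_0)(t,m')|\le L_m\ww_r(m,m').
\]

Up to the values of the constants, (H1)--(H3) and (H5)$_2$ are the assumptions of \cite{HT}. Condition (H4) is no further restriction and only names $\Lambda$. Throughout the paper,
\begin{equation}\label{const}
c=\frac{B_u^2}{2C_f},\qquad K=1+c\Lambda=1+\kappa,\qquad \lambda=\sqrt K,\qquad r_*=\frac{2\lambda}{\lambda-1}.
\end{equation}

For fixed $m$, the functional $J(\cdot|m)$ is strongly convex and differentiable on $\lr^2_\f$, so the maximum principle is both necessary and sufficient. Hence equilibria correspond one-to-one to the solutions of
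\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_t&=(b_0(t,m_t)+b_1X_t+b_2u_t)dt+(\Sigma_0(t,m_t)+\Sigma_1X_t+\Sigma_2u_t)\cdot d\bw_t,\\
dp_t&=-(b_1p_t+\Sigma_1\cdot\bq_t+f_x(t,X_t,u_t,m_t))dt+\bq_t\cdot d\bw_t,\\
0&=b_2p_t+\Sigma_2\cdot\bq_t+f_{0u}(t,X_t,u_t),\\
X_0&=\xi_0,\qquad p_T=g_x(X_T,m_T),\qquad m_t=\lr(X_t|\tf_t).
\end{aligned}\right.
\end{equation}
A solution is required to satisfy $\e\sup_t|(X_t,p_t)|^2<\infty$, $(\bq,u)\in\lr^2_\f$ and $(b_0,\Sigma_0)(\cdot,m_\cdot)\in\lr^2_{\tf}$. The same square integrability is understood for the other FBSDEs below.

We use two known results. The first is \cite[Lemmas 4.1 and 4.2]{HT} with $L_m=0$; see also \cite[Theorems 1 and 2]{ARY}.

\begin{theorem}\label{thm:HT}
Suppose that (H1)--(H3) hold. For an $\br^3$-valued $\iota\in\lr^2_{\tf}$, replace $(b_0,\Sigma_0)(t,m_t)$ in \eqref{fbsde} by $\iota_t$. The resulting FBSDE has a unique solution. Its state $X^\iota$ satisfies $\e\sup_t|X_t^\iota-X_t^{\iota'}|^2\le C\|\iota-\iota'\|^2$, where $C$ depends only on $(L,T,C_f)$.
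\end{theorem}

The second is Burkholder's inequality \cite{Bu}, in the continuous-time form of \cite{BW}.

\begin{theorem}\label{thm:Bu}
Let $M,M'$ be continuous real martingales starting at zero such that $\langle M\rangle-\langle M'\rangle$ is nondecreasing. Then $\|M'_T\|_r\le(r-1)\|M_T\|_r$ for $2\le r<\infty$.
\end{theorem}

\section{Solvability of FBSDE \eqref{fbsde}: Below the Critical Exponent}\label{sec:pos}

The main result of this section is the following.

\begin{theorem}\label{thm:pos}
Suppose that (H1)--(H4) hold, $2<r<r_*$ and $\xi_0\in L^r$. There is $\delta>0$, depending only on $(L,T,C_f,B_u,\Lambda,r)$, such that Problem~\ref{prob} has exactly one equilibrium whenever (H5)$_r$ holds with $L_m\le\delta$.
\end{theorem}

If $\Sigma_2=0$, then $B_u$ can be taken arbitrarily small, and every finite $r>2$ is covered. In this section and in Appendix~\ref{appA}, constants $C$ depend only on $(L,T,C_f,B_u,\Lambda,r)$.

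The proof rests on an estimate for the linear system
\begin{equation}\label{lin}
\left\{\begin{aligned}
dx&=(b_1x+b_2v+I^b)dt+(\Sigma_1x+\Sigma_2v+I^\Sigma)\cdot d\bw,\\
dy&=-(b_1y+\Sigma_1\cdot z+S_{11}x+S_{12}v+I^f)dt+z\cdot d\bw,\\
0&=b_2y+\Sigma_2\cdot z+S_{12}x+(S_{22}+2C_f)v+I^u,\\
y_T&=Gx_T+I^g .
\end{aligned}\right.
\end{equation}
Here $S$ is a progressively measurable symmetric nonnegative $2\times2$ matrix, $G$ is $\f_T$-measurable, and
\begin{equation}\label{SG}
|S|\le2L+2C_f,\qquad S_{11}\le L_f,\qquad 0\le G\le L_g .
\end{equation}
We call $I=(I^b,I^\Sigma,I^f,I^u)$ and $I^g$ the inputs. Appendix~\ref{appA} contains the proof of the next lemma.

\begin{lemma}\label{lem:lin}
Assume (H1), (H4) and $2<r<r_*$. Let $(x,y,z,v)$ solve \eqref{lin} on $[0,T]$ with $x_0\in L^r$. Suppose that $|I_t|\le\rho_t$ and $|I^g|\le\rho^g$, where $\rho\in\lr^2_{\tf}$ and $\rho^g\in L^2(\tf_T)$. Put $Z=\rho^g+(\int_0^T\rho_t^2dt)^{1/2}$. Then there is an $\tf_T$-measurable $V\ge0$ with $\|V\|_2\le C(\|x_0\|_r+\|Z\|_2)$ such that
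\[
\e\big[\sup_{t\le T}|x_t|^r\,\big|\,\tf_T\big]\le V^r,\qquad |y_t|\le\Lambda|x_t|+V,\quad t\in[0,T].
\]
\end{lemma}

The following observation brings \eqref{fbsde} into the form \eqref{lin}.

\begin{lemma}\label{lem:S}
Assume (H2) and (H4), fix $(t,m)$, and let $F(x,u)=f(t,x,u,m)-C_fu^2$. For $\zeta,\zeta'\in\br^2$ there is a symmetric nonnegative matrix $S$, measurable in $(t,m,\zeta,\zeta')$ and satisfying the bounds in \eqref{SG}, such that $\nabla F(\zeta)-\nabla F(\zeta')=S(\zeta-\zeta')$.
\end{lemma}

\begin{proof}
Put $h=\zeta-\zeta'$, $a=\nabla F(\zeta)-\nabla F(\zeta')$ and $\ell=2L+2C_f$. The convex function $F(\cdot)-\langle\nabla F(\zeta'),\cdot\rangle$ is minimal at $\zeta'$. A gradient step from $\zeta$ lowers it by at least $|a|^2/(2\ell)$. Therefore $F(\zeta)-F(\zeta')-\nabla F(\zeta')\cdot h\ge|a|^2/(2\ell)$. Exchanging the two points and adding, we get $|a|^2\le\ell\,a\cdot h$. A step in the variable $x$ alone gives in the same way $a_1^2\le L_f\,a\cdot h$. Take $S=aa^\top/(a\cdot h)$ if $a\ne0$, and $S=0$ otherwise.
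\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $m_t^\iota=\lr(X_t^\iota|\tf_t)$, with $X^\iota$ as in Theorem~\ref{thm:HT}. By Lemma~\ref{lem:S} with $\zeta'=0$, the solution associated with $\iota$ solves \eqref{lin}, where $G$ is a difference quotient of $g_x(\cdot,m_T^\iota)$ and
\[
(I^b,I^\Sigma)=\iota,\quad I_t^f=f_x(t,0,0,m^\iota_t),\quad I_t^u=f_{0u}(t,0,0),\quad I^g=g_x(0,m_T^\iota).
\]
These inputs are $\tf$-adapted and square integrable. By Lemma~\ref{lem:lin}, $\ww_r(m_t^\iota,\delta_0)\le V$ for some $V\in L^2$. Hence
\[
\Phi(\iota)_t=(b_0,\Sigma_0)(t,m_t^\iota)
\]
defines a map of $\lr^2_{\tf}$ into itself. Its fixed points correspond one-to-one to the solutions of \eqref{fbsde}.

By Lemma~\ref{lem:S} again, the difference of the solutions associated with $\iota$ and $\iota'$ solves \eqref{lin} with $x_0=0$, $(I^b,I^\Sigma)=\iota-\iota'$, $I^u=0$ and
\[
I_t^f=f_{1x}(t,X_t^{\iota'},m_t^\iota)-f_{1x}(t,X_t^{\iota'},m_t^{\iota'}),\qquad I^g=g_x(X_T^{\iota'},m_T^\iota)-g_x(X_T^{\iota'},m_T^{\iota'}).
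\]
We may take $\rho_t=|\iota_t-\iota_t'|+L\ww_2(m_t^\iota,m_t^{\iota'})$ and $\rho^g=L\ww_2(m_T^\iota,m_T^{\iota'})$. Theorem~\ref{thm:HT} gives $\|Z\|_2\le C\|\iota-\iota'\|$. Lemma~\ref{lem:lin} then gives $\ww_r(m_t^\iota,m_t^{\iota'})\le V$ with $\|V\|_2\le C\|\iota-\iota'\|$. Thus $\|\Phi(\iota)-\Phi(\iota')\|\le CL_m\|\iota-\iota'\|$, and $\Phi$ is a contraction for small $L_m$.
\end{proof}

With additive uncontrolled noise, the argument reaches $r=\infty$. This covers the median, since $|Q_m(1/2)|\le\sqrt2\,\ww_2(m,\delta_0)$.

\begin{proposition}\label{prop:inf}
Suppose that (H1)--(H4) hold, that $\Sigma_1=\Sigma_2=0$, and that $\Sigma_0$ is bounded and independent of $m$. Let $b_0:[0,T]\times\pr_2\to\br$ satisfy $|b_0(t,m)|\le L(1+\ww_2(m,\delta_0))$ and be $L_m$-Lipschitz for $\ww_\infty$. If $L_m$ is small enough in terms of $(L,T,C_f,B_u,\Lambda)$, then Problem~\ref{prob} has exactly one equilibrium.
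\end{proposition}

\begin{proof}
The growth condition shows that $\Phi$ is well defined, and we restrict it to those $\iota$ whose volatility part is $\Sigma_0$. For the difference of two solutions, $dx=(b_1x+b_2v+I^b)dt$. Lemma~\ref{lem:lin}, with $r=(2+r_*)/2$, gives $|v|\le C(|x|+|y|)\le C(|x|+V)$. By Gronwall's inequality, $\sup_t|x_t|\le C(V+Z)$. This bound is $\tf_T$-measurable, so it also bounds $\ww_\infty(m_t^\iota,m_t^{\iota'})$. We conclude as before.
\end{proof}

\section{Non-uniqueness for FBSDE \eqref{fbsde}: The Critical Exponent and Beyond}\label{sec:neg}

Fix positive numbers $T,B_u,C_f,\Lambda$, and put $T_1=T/3$ and $T_2=2T/3$. We consider the game
\begin{equation}\label{game}
\left\{\begin{aligned}
&dX_t=\epsilon\,\beta(m_t)\one_{\{t\ge T_2\}}dt+\big(\sigma_0(t)+B_u\chi(t)u_t\big)dW_t+\one_{\{t<T_1\}}d\tilde W_t,\qquad X_0=0,\\
&J(u|m)=\e\Big[C_f\int_0^Tu_t^2\,dt+g(X_T)\Big].
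\end{aligned}\right.
\end{equation}
The interaction $\beta$ is one of the two functionals
\[
\beta_{\rm med}(m)=Q_m(1/2)-\bar m,\qquad \beta_w(m)=\int_0^1w(\alpha)Q_m(\alpha)\,d\alpha-\bar m,
\]
where $w\in L^{r_*'}(0,1)$ is a probability density. Both are invariant under translations of $m$. The first is $2$-Lipschitz for $\ww_\infty$, and the second is $\|w-1\|_{r_*'}$-Lipschitz for $\ww_{r_*}$.

We call the data $(\sigma_0,\chi,g)$ \emph{admissible} if:
\begin{itemize}
\item $\sigma_0$ has values in $[0,1]$, $\chi$ has values in $\{0,1\}$, and $(\sigma_0,\chi)=(1,0)$ on $[0,T_1)$;
\item $g(x)=c^{-1}\int_0^x(\phi(y)-y)\,dy$, where all difference quotients of $\phi$ lie in $[1,K]$ and $|\phi(x)-\lambda x|\le K$ for all $x$.
\end{itemize}
Then $g$ is convex and $g'$ is $\Lambda$-Lipschitz. So (H1)--(H4) hold, with the given $B_u,C_f,\Lambda$, for every $L\ge\max\{B_u,2C_f,\Lambda,|g'(0)|\}$.

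\begin{theorem}\label{thm:neg}
There are admissible data with $g'(0)=0$, and a probability density $w\in L^{r_*'}(0,1)$, with the following property. For every $\epsilon>0$, and for $\beta=\beta_w$ as well as for $\beta=\beta_{\rm med}$, the game \eqref{game} has a continuum of equilibria. Their states have moments of all orders, and their values of $\e X_T$ are pairwise different.
\end{theorem}

\begin{corollary}
Let $L\ge\max\{B_u,2C_f,\Lambda\}$ and $2\le r<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] There is $\delta>0$ such that every game satisfying (H1)--(H4) and (H5)$_r$, with $L_m\le\delta$ and $\xi_0\in L^r$, has exactly one equilibrium.
\item[(b)] $r<r_*$.
\end{itemize}
\end{corollary}

Indeed, (b) implies (a) by Theorem~\ref{thm:pos}, and by \cite[Theorem 4.1]{HT} if $r=2$. If $r\ge r_*$, then $\epsilon\beta_w$ is $\epsilon\|w-1\|_{r_*'}$-Lipschitz for $\ww_r$, and Theorem~\ref{thm:neg} rules out (a).

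\subsection{Reduction to a Scalar Equation}

For admissible data and $a\in\br$, consider on $[T_1,T]$ the FBSDE
\begin{equation}\label{aux}
dX_t^a=(\sigma_0-c\chi q_t^a)\,dW_t,\qquad dp_t^a=q_t^a\,dW_t,\qquad X^a_{T_1}=a,\quad p_T^a=g'(X_T^a).
\end{equation}
This is the optimality system of the strongly convex problem \eqref{game} with $\epsilon=0$, started at $(T_1,a)$. It therefore has a unique solution, which is adapted to the increments of $W$ after $T_1$. Put $Y^a=X^a+cp^a$. The construction will exploit the relations
\begin{equation}\label{alt}
dX^a=\sigma_0\,dW\ \text{ where }\chi=0,\qquad dY^a=\sigma_0\,dW\ \text{ where }\chi=1,\qquad Y_T^a=\phi(X_T^a).
\end{equation}
The next lemma is proved in Appendix~\ref{appB}.

\begin{lemma}\label{lem:aux}
For admissible data and $t\in[T_1,T]$, the following hold.
\begin{itemize}
\item[(i)] For every finite $n$, $\|X_t^a-a\|_n$ is bounded by a constant depending only on $(n,K,T)$.
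\item[(ii)] Both $\e|X_T^a-X_t^a|^2$ and $\e|Y_T^a-Y_t^a|^2$ are at most $K^2\int_t^T\sigma_0^2\,ds$.
\item[(iii)] The map $a\mapsto X_t^a$ has a version $\Psi_t$ which is continuous, nondecreasing and onto $\br$. For $\xi\in L^2(\f_{T_1})$, equation \eqref{aux} with initial value $\xi$ has a solution whose state at time $t$ is $\Psi_t(\xi)$.
\end{itemize}
\end{lemma}

Note that $\Psi_t$ is independent of $W_{T_1}$. Define
\[
\mu_{t,x}=\lr\big(\Psi_t(x+W_{T_1})\big),\qquad h(x)=\int_{T_2}^T\beta(\mu_{t,x})\,dt .
\]
By Lemma~\ref{lem:aux}, $\mu_{t,x}$ has mean $x$, full support, and centered moments of every order bounded uniformly in $(t,x)$. It is weakly continuous in $x$, hence continuous for $\ww_{r_*}$. Since the support is full, each quantile is continuous in $x$ as well. Thus $h$ is bounded and continuous for both choices of $\beta$.

\begin{lemma}\label{lem:red}
For admissible data, if $\Gamma(x)=x-\epsilon h(x)$ is not nondecreasing, then \eqref{game} has a continuum of equilibria with the properties listed in Theorem~\ref{thm:neg}.
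\end{lemma}

\begin{proof}
Let $\zeta$ be an $\tf_{T_1}$-measurable solution of $\Gamma(\zeta)=\tilde W_{T_1}$. Then $\zeta-\tilde W_{T_1}$ is bounded. Let $(\hat X,\hat p,\hat q)$ solve \eqref{aux} with initial value $\zeta+W_{T_1}$, and set
\[
X_t=W_t+\tilde W_t\quad(t\le T_1),\qquad X_t=\hat X_t-\epsilon\int_{t\vee T_2}^T\beta(\mu_{s,\zeta})\,ds\quad(t\ge T_1).
\]
The two formulas agree at $T_1$ by the choice of $\zeta$, and $X_T=\hat X_T$. For $t\ge T_1$, the law $m_t=\lr(X_t|\tf_t)$ is a translate of $\mu_{t,\zeta}$, so $\beta(m_t)=\beta(\mu_{t,\zeta})$. On $[T_1,T]$ take $p=\hat p$, $\bq=(\hat q,0)$ and $u=-B_u\chi\hat q/(2C_f)$. On $[0,T_1)$ take $u=0$ and $p_t=\e_t[\hat p_{T_1}]$, with $\bq$ given by martingale representation. This solves \eqref{fbsde}. The state has moments of all orders, and $\e X_T=\e\zeta$.

It remains to find many such $\zeta$. The function $\Gamma$ is continuous and $\Gamma(x)-x$ is bounded. So the smallest root $x^-(z)$ and the largest root $x^+(z)$ of $\Gamma(x)=z$ exist and increase with $z$. Choose $x_1<x_2$ with $\Gamma(x_1)>\Gamma(x_2)$. For $z$ in the interval $(\Gamma(x_2),\Gamma(x_1))$, we have $x^-(z)<x_1<x_2<x^+(z)$. For $z_0$ in this interval, let
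\[
\zeta=x^-(\tilde W_{T_1})\one_{\{\tilde W_{T_1}\le z_0\}}+x^+(\tilde W_{T_1})\one_{\{\tilde W_{T_1}>z_0\}} .
\]
Then $\e\zeta$ is strictly decreasing in $z_0$.
\end{proof}

It is therefore enough to find data for which the difference quotients of $h$ are unbounded above.

\subsection{Construction of the Data}

We build nested sets $U_j$ which the optimal terminal state hits with a probability much smaller than $|U_j|$. By \eqref{alt}, the noise spreads $X$ evenly when the control is off, and it spreads $Y\approx\phi(X)$ evenly when the control is on. In the second case, the parts of the line where $\phi$ is flatter receive less than their share of the mass.

\medskip
\emph{Slopes.} Put $\varrho=r_*/2=\lambda/(\lambda-1)>1$, $\lambda_0=\lambda$, and for $n\ge1$,
\[
\lambda_{2n-1}=\lambda\Big(1+\frac1{n+\varrho}\Big),\qquad \lambda_{2n}=\lambda,\qquad \bar\lambda_{2n-1}=1,\qquad\bar\lambda_{2n}=K .
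\]
Then $1<\lambda_j<2\lambda-1<K$. Define $\omega_j$ by
\begin{equation}\label{split}
\omega_j\lambda_j+(1-\omega_j)\bar\lambda_j=\lambda_{j-1},\qquad\text{that is,}\qquad \omega_{2n-1}=\frac{n+\varrho}{n+2\varrho},\quad \omega_{2n}=\frac{n+1}{n+\varrho}.
\end{equation}
Let $\theta_j=\omega_j$ for odd $j$, let $\theta_j=\omega_j\lambda_j/\lambda_{j-1}$ for even $j$, and let $\pi_j=\theta_1\cdots\theta_j$. All $\omega_j$ and $\theta_j$ lie in $(0,1)$.

\medskip
\emph{The terminal cost.} Start with $U_0=[0,1]$ and $\phi_0(x)=\lambda x$. Suppose that $U_{j-1}$ is a finite union of disjoint closed intervals of equal length, on which $\phi_{j-1}$ has slope $\lambda_{j-1}$. Cut each of them into $n_j$ equal cells, where $n_j$ is chosen below. Let $U_j$ be the union of the closed left portions of the cells, of relative length $\omega_j$. Let $\phi_j$ have slope $\lambda_j$ on $U_j$ and slope $\bar\lambda_j$ on the rest of each cell. By \eqref{split}, we can do this with $\phi_j$ continuous and equal to $\phi_{j-1}$ at the ends of the cells and outside $U_{j-1}$. We have
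\begin{equation}\label{sizes}
|U_{2n}|=\prod_{i=1}^n\frac{i+1}{i+r_*}\asymp n^{1-r_*},\qquad \pi_{2n}=|U_{2n}|\,\frac{1+\varrho}{n+1+\varrho}\asymp n^{-r_*},
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants.

For $i\ge j$, the functions $\phi_i$ and $\phi_j$ agree outside the interior of $U_j$, and $|\phi_i-\phi_j|\le K|U_j|$. So $\phi_j$ converges uniformly to a function $\phi$. Its difference quotients lie in $[1,K]$, and $\phi(x)=\lambda x$ outside $(0,1)$. This defines an admissible $g$ with $g'(0)=0$.

Let $\psi_j$ be the identity for odd $j$, and let $\psi_j=\phi$ for even $j$. The images under $\psi_j$ of the cells of step $j$ have a common length $\ell_j$. It equals the length of a cell for odd $j$, and $\lambda_{j-1}$ times that length for even $j$, so it does not depend on later steps. The set $\psi_j(U_j)$ consists of intervals of length $\theta_j\ell_j$ whose left ends are at least $\ell_j$ apart.

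\medskip
\emph{The volatility.} Let $t_j=T_2-2^{-j}T/3$, so that $t_0=T_1$. On $[t_{j-1},t_j)$, set $\sigma_0=s_j/\sqrt{t_j-t_{j-1}}$, with $\chi=0$ for odd $j$ and $\chi=1$ for even $j$. On $[T_2,T]$, set $\sigma_0=\chi=0$.

\medskip
\emph{The scales.} Put $s_1=\sqrt{t_1-t_0}$ and $\eta_0=1$. For $j=1,2,\dots$, choose first $n_j$ large, then $\eta_j>0$ small, and then $s_{j+1}>0$ small, so that
\begin{gather}
\ell_j\le2^{-j}s_j,\qquad 2\eta_j\le2^{-j}\theta_j\ell_j,\qquad 4K\eta_j\le\eta_{j-1},\label{sc1}\\
s_{j+1}\le s_j/2,\qquad s_{j+1}^2\le t_{j+1}-t_j,\qquad 8K^2s_{j+1}^2\le2^{-j}\pi_{j+1}\eta_j^2.\label{sc2}
\end{gather}
The data are now fixed and admissible. Their key property is proved in Appendix~\ref{appC}.

\begin{lemma}\label{lem:hit}
There is a constant $C$ such that $\pp(X_T^a\in U_j)\le C\pi_j$ for all $a\in\br$ and $j\ge1$.
\end{lemma}

\subsection{Non-uniqueness}

For these data, $X^a$ is constant on $[T_2,T]$. Write $\Psi=\Psi_T$ and $\mu_x=\mu_{T,x}$, so that $h(x)=\frac T3\beta(\mu_x)$. By Lemma~\ref{lem:hit}, $\mu_x(U_j)\le C\pi_j$ for all $x$. Put $k_\alpha(x)=Q_{\mu_x}(\alpha)$. Each $k_\alpha$ is continuous and nondecreasing, and $k_\alpha(x)-x$ is bounded.

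\begin{lemma}\label{lem:quant}
For every $\alpha\in(0,1)$, the function $k_\alpha$ lies outside the Sobolev space $W^{1,r_*}_{\rm loc}(\br)$.
\end{lemma}

\begin{proof}
Choose $R$ so large that $k_\alpha(-R)<0$, $k_\alpha(R)>1$, and the event $E=\{\Psi(-R)<0,\ \Psi(R)>1\}$ has probability at least $1/2$. Let $\gamma$ be the density of $W_{T_1}$.

Let $[y,y']$ be a component of $U_j$. Its preimage under $k_\alpha$ is an interval $[x,x']\subset[-R,R]$, with $k_\alpha(x)=y$ and $k_\alpha(x')=y'$. The variable $A=\max\{a:\Psi(a)\le y'\}$ is independent of $W_{T_1}$ and lies in $[-R,R]$ on $E$. Hence
\begin{align*}
\tfrac12\gamma(2R)(x'-x)&\le\pp\big(x+W_{T_1}\le A<x'+W_{T_1}\big)\\
&=\mu_x((-\infty,y'])-\mu_{x'}((-\infty,y'])\le\mu_x([y,y']).
\end{align*}
The last step uses $\mu_{x'}((-\infty,y'])\ge\alpha\ge\mu_x((-\infty,y))$. For $|x|\le R$ and all $a$, we have $\gamma(a-x)\le e^{R^2/(2T_1)}(\gamma(a-R)+\gamma(a+R))$, and so $\mu_x\le e^{R^2/(2T_1)}(\mu_R+\mu_{-R})$. Summing over the components of $U_j$, we obtain
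\[
|k_\alpha^{-1}(U_j)|\le C(\mu_R+\mu_{-R})(U_j)\le C'\pi_j ,
\]
with constants independent of $j$.

Suppose that $k_\alpha\in W^{1,r_*}(-R,R)$. H\"older's inequality and the absolute continuity of the integral give, as $j\to\infty$,
\[
|U_j|=\int_{k_\alpha^{-1}(U_j)}k_\alpha'\,dx\le(C'\pi_j)^{1-1/r_*}\Big(\int_{k_\alpha^{-1}(U_j)}|k_\alpha'|^{r_*}dx\Big)^{1/r_*}=o\big(\pi_j^{1-1/r_*}\big).
\]
But $|U_{2n}|\asymp\pi_{2n}^{1-1/r_*}$ by \eqref{sizes}. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:red}, it suffices to show that the difference quotients of $x\mapsto\beta(\mu_x)$ are unbounded above. For $\beta_{\rm med}(\mu_x)=k_{1/2}(x)-x$ this follows from Lemma~\ref{lem:quant}, because $k_{1/2}$ is nondecreasing and not Lipschitz.

For $\beta_w$, consider the nonnegative functions
\[
D_{x,x'}(\alpha)=\frac{k_\alpha(x')-k_\alpha(x)}{x'-x},\qquad x<x',
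\]
each of which lies in $L^{r_*}(0,1)$. Suppose that this family is bounded in $L^{r_*}(0,1)$. By Fubini's theorem and Fatou's lemma, for almost every $\alpha$ and every integer $R$,
\[
\liminf_{n\to\infty}\int_{-R}^R D_{x,x+1/n}(\alpha)^{r_*}\,dx<\infty .
\]
By weak compactness, $k_\alpha\in W^{1,r_*}_{\rm loc}(\br)$ for such $\alpha$, contrary to Lemma~\ref{lem:quant}. So the family is unbounded. The uniform boundedness principle yields $w_0\in L^{r_*'}(0,1)$ with $\sup_{x<x'}|\int_0^1w_0D_{x,x'}\,d\alpha|=\infty$. Put $w=|w_0|/\|w_0\|_1$. Since $D_{x,x'}\ge0$, the difference quotients $\int_0^1wD_{x,x'}\,d\alpha-1$ of $\beta_w(\mu_x)$ are unbounded above.
\end{proof}

For a fixed strength of the interaction, the multiplicity survives regularization.

\begin{proposition}\label{prop:smooth}
Let $w$ be as in Theorem~\ref{thm:neg}, let $\beta\in\{\beta_w,\beta_{\rm med}\}$ and $\epsilon>0$. There are admissible data, depending on $\epsilon$, such that $g\in C^\infty$, $\sigma_0$ and $\chi$ are step functions with finitely many steps, $\min\sigma_0>0$, and \eqref{game} has a continuum of equilibria.
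\end{proposition}

\begin{proof}
Let $(\sigma_0^n,\chi^n)$ equal $(\sigma_0,\chi)$ on $[0,t_n)$ and $(1/n,0)$ on $[t_n,T]$. Define $g_n$ from the convolution of $\phi$ with an even mollifier of width $1/n$. These data are admissible, and $g_n'\to g'$ uniformly.

Start \eqref{aux} from $x+W_{T_1}$ with the new and the old data, and let $(\Delta X,\Delta p,\Delta q)$ be the new solution minus the old one $(X,p,q)$. Then $d\Delta X=(e_n-c\chi^n\Delta q)dW$ and $\Delta p_T=G_n\Delta X_T+d_n$, where $0\le G_n\le\Lambda$ and
\[
e_n=\sigma_0^n-\sigma_0+c(\chi-\chi^n)q\to0,\qquad d_n=(g_n'-g')(X_T)\to0
\]
in $L^2$. Since $\|\Delta q\|\le\|\Delta p_T\|_2$, we have $\|\Delta X_T\|_2\le\|e_n\|+c\|\Delta p_T\|_2$ and $\e[\Delta X_T\Delta p_T]\le\|e_n\|\|\Delta p_T\|_2$. Therefore
\[
\Lambda^{-1}\|\Delta p_T-d_n\|_2^2\le\e[G_n|\Delta X_T|^2]\le\|e_n\|\|\Delta p_T\|_2+\|d_n\|_2\big(\|e_n\|+c\|\Delta p_T\|_2\big).
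\]
It follows that $\Delta p_T\to0$, and then $\Delta X_t\to0$ for every $t$, in $L^2$. By Lemma~\ref{lem:aux}(i), the new laws $\mu^n_{t,x}$ converge to $\mu_x$ in $\ww_{r_*}$ for $t\ge T_2$. Their medians converge too, because $\mu_x$ has full support. By bounded convergence, the new functions $\Gamma_n$ converge pointwise to $\Gamma$. Since $\Gamma$ is not nondecreasing, neither is $\Gamma_n$ for large $n$, and Lemma~\ref{lem:red} applies.
\end{proof}

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:lin}}\label{appA}

\subsection{Decoupling}

For $s\in[0,T]$, consider the symmetric nonnegative form
\[
\mathcal A_s(x,v;x',v')=\e_s\Big[Gx_Tx_T'+\int_s^T\big((x,v)S(x',v')^\top+2C_fvv'\big)dt\Big].
\]
Let $(x,y,z,v)$ solve \eqref{lin} on $[s,T]$, and let $(x',v')$ solve the forward equation with inputs $(\hat I^b,\hat I^\Sigma)$. It\^o's formula for $yx'$ gives
\begin{equation}\label{dual}
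y_sx_s'=\mathcal A_s(x,v;x',v')+\e_s\Big[I^gx_T'+\int_s^T\big(I^fx'+I^uv'-y\hat I^b-z\cdot\hat I^\Sigma\big)dt\Big].
\end{equation}

Minimize $\e\mathcal A_s(x,v;x,v)$ over square-integrable controls $v$ on $[s,T]$, where $x$ solves the forward equation with zero inputs and $x_s=1$. This quadratic problem is strongly convex. Its minimizer and the adjoint process form a solution $(x^s,y^s,z^s,v^s)$ of \eqref{lin} on $[s,T]$ with zero inputs. Put $P_s=y_s^s$. By \eqref{dual}, $P_s=\mathcal A_s(x^s,v^s;x^s,v^s)\ge0$.

Let $\bar x$ be the state with zero control, zero inputs and $\bar x_s=1$. Then $\e_s\bar x_t^2=\exp\int_s^t(2b_1+|\Sigma_1|^2)$. By \eqref{dual}, the Cauchy--Schwarz inequality, \eqref{SG} and (H4),
\[
P_s=\mathcal A_s(x^s,v^s;\bar x,0)\le P_s^{1/2}\mathcal A_s(\bar x,0;\bar x,0)^{1/2}\le P_s^{1/2}\Lambda^{1/2}.
\]
Thus $0\le P_s\le\Lambda$. Now apply \eqref{dual} to an arbitrary solution and to $(x^s,y^s,z^s,v^s)$, in both orders, and subtract:
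\begin{equation}\label{dec}
y_s-P_sx_s=\e_s\Big[x_T^sI^g+\int_s^T\big(x^sI^f+v^sI^u+y^sI^b+z^s\cdot I^\Sigma\big)dt\Big].
\end{equation}

\subsection{An Estimate up to a Stopping Time}

Let $(x,y,z,v)$ solve \eqref{lin} on $[s,T]$. Suppose that, for a continuous adapted nondecreasing process $R$,
\begin{equation}\label{cone}
\min_{0\le P\le\Lambda}|y_t-Px_t|\le R_t,\qquad t\in[s,T].
\end{equation}
We claim that, for every stopping time $\tau$ with values in $[s,T]$,
\begin{equation}\label{stop}
\e\Big[\sup_{s\le t\le\tau}|(x_t,y_t)|^r+\Big(\int_s^\tau|(z,v)|^2dt\Big)^{r/2}\Big]\le C\,\e\Big[|x_s|^r+R_\tau^r+\Big(\int_s^\tau|I|^2dt\Big)^{r/2}\Big].
\end{equation}
We may assume that the right side is finite, so that $x_s,y_s\in L^r$. By localization and monotone convergence, we may also assume that $x-x_s$, $y-y_s$ and $\int_s^\cdot|z|^2dt$ are bounded up to $\tau$.

Put $F^\pm=cy+(1\pm\lambda)x$ and $k=(\lambda-1)/(\lambda+1)$. For $P\in[0,\Lambda]$, we have $1+cP\in[1,\lambda^2]$, and so $|1+cP-\lambda|\le k(1+cP+\lambda)$. Hence \eqref{cone} implies
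\begin{equation}\label{Fk}
|F_t^-|\le k|F_t^+|+2cR_t .
\end{equation}
The third equation of \eqref{lin} gives $|v|\le C(|x|+|y|+|z|+|I|)$ and
\[
|\Sigma_2v+c\Pi z|\le C(|x|+|y|+|I|),\qquad \Pi=\frac{\Sigma_2\Sigma_2^\top}{c(S_{22}+2C_f)} .
\]
By (H1) and \eqref{const}, the eigenvalues of the symmetric matrix $\Pi$ lie in $[0,1]$. We obtain
\[
dF^\pm=\varphi^\pm\cdot d\bw+d\mathcal E^\pm,\qquad \varphi^\pm=c\big(z-(1\pm\lambda)\Pi z\big).
\]
Here the drift of $\mathcal E^\pm$ is bounded by $C(|x|+|y|+|z|+|I|)$, and its diffusion coefficient by $C(|x|+|y|+|I|)$. For $\nu\in[0,1]$, both $1$ and $|1-(1+\lambda)\nu|$ are at most $1+(\lambda-1)\nu$. Diagonalizing $\Pi$, we get
\begin{equation}\label{sub}
|\varphi^+|\le|\varphi^-|,\qquad c|z|\le|\varphi^-|.
\end{equation}

Let $s\le\tau_1\le\tau_2\le\tau$ be stopping times with $\tau_2-\tau_1\le\eta\le1$. Set $M^\pm=\int_{\tau_1}^{\tau_2}\varphi^\pm\cdot d\bw$ and
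\begin{align*}
\mathcal N&=\Big\|\sup_{\tau_1\le t\le\tau_2}|(x_t,y_t)|\Big\|_r+\Big\|\Big(\int_{\tau_1}^{\tau_2}|z|^2dt\Big)^{1/2}\Big\|_r<\infty,\\
\mathcal D&=\|x_{\tau_1}\|_r+\|R_\tau\|_r+\Big\|\Big(\int_s^\tau|I|^2dt\Big)^{1/2}\Big\|_r .
\end{align*}
By \eqref{cone}, $\|F^\pm_{\tau_1}\|_r\le C\mathcal D$. By the Cauchy--Schwarz and Burkholder--Davis--Gundy (BDG) inequalities, the supremum of $|\mathcal E^\pm-\mathcal E^\pm_{\tau_1}|$ over $[\tau_1,\tau_2]$ has $L^r$ norm at most $C(\sqrt\eta\,\mathcal N+\mathcal D)$. Using \eqref{Fk} at time $\tau_2$, and then \eqref{sub} and Theorem~\ref{thm:Bu}, we find
\[
\|M^-\|_r\le k\|M^+\|_r+C(\sqrt\eta\,\mathcal N+\mathcal D)\le k(r-1)\|M^-\|_r+C(\sqrt\eta\,\mathcal N+\mathcal D).
\]
The condition $r<r_*$ says exactly that $k(r-1)<1$. Therefore $\|M^-\|_r\le C(\sqrt\eta\,\mathcal N+\mathcal D)$.

Since $x$ and $y$ are linear combinations of $F^+$ and $F^-$, \eqref{sub} and the BDG and Doob inequalities now give $\mathcal N\le C(\sqrt\eta\,\mathcal N+\mathcal D)$. Fix $\eta$ with $C\sqrt\eta\le1/2$, so that $\mathcal N\le2C\mathcal D$. Iterating over the finitely many intervals between the times $(s+i\eta)\wedge\tau$ proves \eqref{stop}.

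\subsection{Conditioning on the Common Noise}

Applying \eqref{dec} at a time $t\ge s$ to the homogeneous solution gives $y_t^s=P_tx_t^s$ a.s. By continuity of the paths, this solution satisfies \eqref{cone} with $R=0$. So does its product with $\one_E$ for any $E\in\f_s$. Hence \eqref{stop} yields
\[
\e_s\Big[\sup_{s\le t\le T}|(x_t^s,y_t^s)|^r+\Big(\int_s^T|(z^s,v^s)|^2dt\Big)^{r/2}\Big]\le C .
\]
We return to the solution in the statement of the lemma. Let $M_t=\e[Z^{r'}|\tf_t]$. This is a continuous martingale, and $M_t=\e_t[Z^{r'}]$ because $Z$ is $\tf_T$-measurable. By \eqref{dec} and H\"older's inequality, $|y_s-P_sx_s|\le CM_s^{1/r'}$. Define
\[
N_t=\|x_0\|_r+\sup_{s\le t}M_s^{1/r'} .
\]
Then \eqref{cone} holds with $R=CN$, and $(\int_0^t\rho^2ds)^{1/2}\le N_t$. Since $2/r'>1$, Doob's inequality gives $\|N_T\|_2\le C(\|x_0\|_r+\|Z\|_2)$. By \eqref{stop}, for every stopping time $\tau\le T$,
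\begin{equation}\label{dom}
\e\sup_{t\le\tau}|x_t|^r\le C\,\e N_\tau^r .
\end{equation}

Let $V_0=\e[\sup_{t\le T}|x_t|^r|\tf_T]^{1/r}$. Note that $N_0$ is deterministic. For $a>N_0$, take $\tau=\inf\{t:N_t\ge a\}\wedge T$ in \eqref{dom}. We have $N_\tau=N_T\wedge a$, and $\tau=T$ on the $\tf_T$-measurable event $\{N_T<a\}$. Thus
\[
\pp(V_0>a)\le\pp(N_T\ge a)+a^{-r}\e\big[V_0^r\one_{\{N_T<a\}}\big]\le\pp(N_T\ge a)+Ca^{-r}\e(N_T\wedge a)^r .
\]
This bound is trivial for $0<a\le N_0$. Multiply it by $2a$ and integrate over $(0,\infty)$. Since $r>2$, we have $\int_0^\infty2a^{1-r}(N_T\wedge a)^rda=\frac r{r-2}N_T^2$, and so $\e V_0^2\le C\e N_T^2$. The variable $V=V_0+R_T$ has all the required properties. \qed

\section{Proof of Lemma~\ref{lem:aux}}\label{appB}

We drop the superscript $a$ in (i) and (ii), and write $\varsigma=\sigma_0-c\chi q$ for the volatility of $X$.

\medskip
(i) By \eqref{alt}, the martingale $Y-\lambda X$ is bounded by $K$. Let $\varphi$ be its integrand. Where $\chi=0$ we have $\varsigma=\sigma_0$, and where $\chi=1$ we have $\varphi=\sigma_0-\lambda\varsigma$. Hence $|\varsigma|\le1+|\varphi|$. The BDG inequalities, applied first to $Y-\lambda X$ and then to $X$, prove the claim.

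\medskip
(ii) The function $g'$ is nondecreasing and $\Lambda$-Lipschitz, and $X$ and $p$ are martingales. Therefore
\begin{align*}
\e\int_t^Tq^2ds&\le\e|g'(X_T)-g'(X_t)|^2\le\Lambda\,\e\big[(g'(X_T)-g'(X_t))(X_T-X_t)\big]\\
&=\Lambda\,\e\int_t^Tq\varsigma\,ds\le\Lambda\,\e\int_t^Tq\sigma_0\,ds .
\end{align*}
It follows that $\e\int_t^Tq^2ds\le\Lambda^2\int_t^T\sigma_0^2\,ds$. The integrands of $X$ and $Y$ are both bounded by $\sigma_0+c|q|$, and $1+c\Lambda=K$. This proves (ii).

\medskip
(iii) Let $(x,y,z)$ be the difference of the solutions of \eqref{aux} with initial values $a>a'$. For a stopping time $\tau$ with values in $[T_1,T]$, It\^o's formula gives
\begin{equation}\label{mono}
x_\tau y_\tau=\e_\tau\Big[x_Ty_T+c\int_\tau^T\chi z^2dt\Big],\qquad\text{where } x_Ty_T\ge0 .
\end{equation}
Let $\tau$ be the first zero of $x$, or $T$ if there is none. On $\{x_\tau=0\}$, \eqref{mono} shows that $\chi z=0$ after $\tau$, so $x$ stays at zero. Hence $x\ge0$, and $y_{T_1}=\e y_T\le\Lambda\e x_T=\Lambda(a-a')$. Now \eqref{mono} with $\tau=T_1$ gives
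\begin{equation}\label{L2}
\e x_t^2\le(a-a')^2+c^2\,\e\int_{T_1}^T\chi z^2ds\le K(a-a')^2 .
\end{equation}
By Kolmogorov's criterion, $a\mapsto X_t^a$ has a continuous version $\Psi_t$, and it is nondecreasing. By (i), $\Psi_t(a)\to\pm\infty$ in probability as $a\to\pm\infty$. By monotonicity this holds almost surely, so $\Psi_t$ is onto.

If $\xi$ takes finitely many values, we paste together the corresponding solutions, which are independent of $\f_{T_1}$. For general $\xi$, we approximate in $L^2$ by such variables. By \eqref{L2} and the Lipschitz continuity of $g'$, the solutions converge to a solution with initial value $\xi$. Its state at time $t$ is $\Psi_t(\xi)$, because $\Psi_t$ is continuous. \qed

\section{Proof of Lemma~\ref{lem:hit}}\label{appC}

Fix $a$. Let $D^j=X^a$ for odd $j$ and $D^j=Y^a$ for even $j$. By \eqref{alt}, $D_T^j=\psi_j(X_T^a)$, and the increment $D^j_{t_j}-D^j_{t_{j-1}}$ has law $N(0,s_j^2)$ and is independent of $\f_{t_{j-1}}$. Define
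\[
\mathcal G_j=\big\{\dist(D^j_{t_j},\psi_j(U_j))\le\eta_j\big\}\in\f_{t_j},\qquad \mathcal B_j=\big\{|D_T^j-D^j_{t_j}|>\eta_j/2\big\}.
\]
By \eqref{sc2}, $\int_{t_j}^T\sigma_0^2\,dt\le2s_{j+1}^2$. Lemma~\ref{lem:aux}(ii) and Chebyshev's inequality give
\begin{equation}\label{bad}
\pp(\mathcal B_j)\le8K^2s_{j+1}^2\eta_j^{-2}\le2^{-j}\pi_{j+1}.
\end{equation}

Next, the sum of the $N(0,s^2)$ density over points that are at least $\ell$ apart is at most $1/\ell+1/s$. Indeed, on each side of the origin, the nearest point contributes at most $1/(\sqrt{2\pi}s)$, and the others contribute at most $1/(2\ell)$ in total, by comparison with the integral. The $\eta_j$-neighborhood of $\psi_j(U_j)$ is a union of intervals of length $\theta_j\ell_j+2\eta_j$ whose left ends are at least $\ell_j$ apart. Hence, by \eqref{sc1},
\begin{equation}\label{good}
\pp(\mathcal G_j|\f_{t_{j-1}})\le(\theta_j\ell_j+2\eta_j)\Big(\frac1{\ell_j}+\frac1{s_j}\Big)\le\theta_j(1+2^{-j})^2 .
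\end{equation}

Let $j\ge2$. On $\mathcal G_j\setminus\mathcal B_j$, there is a point $y\in U_j\subset U_{j-1}$ with $|\psi_j(X_T^a)-\psi_j(y)|\le2\eta_j$. The difference quotients of $\psi_j$ and $\psi_{j-1}$ lie in $[1,K]$, so
\[
|D_T^{j-1}-\psi_{j-1}(y)|\le2K\eta_j\le\eta_{j-1}/2 .
\]
Outside $\mathcal B_{j-1}$, this implies $\mathcal G_{j-1}$. We have shown that $\mathcal G_j\subset(\mathcal G_j\cap\mathcal G_{j-1})\cup\mathcal B_j\cup\mathcal B_{j-1}$. Together with \eqref{bad} and \eqref{good}, this gives
\[
\frac{\pp(\mathcal G_j)}{\pi_j}\le(1+2^{-j})^2\,\frac{\pp(\mathcal G_{j-1})}{\pi_{j-1}}+3\cdot2^{-j}.
\]
Since $\pp(\mathcal G_1)/\pi_1\le1/\pi_1$ and $\prod_j(1+2^{-j})^2<\infty$, we get $\pp(\mathcal G_j)\le C\pi_j$, with $C$ independent of $a$ and $j$. Finally, $\{X_T^a\in U_j\}\subset\mathcal G_j\cup\mathcal B_j$, and \eqref{bad} completes the proof. \qed

\end{document}
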